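# Efficiency Bounds and Faster-Than-Root-$n$ Rates for Global Fréchet Regression with Hilbertian and Wasserstein Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Fréchet regression converges at the rate $n^{-1/2}$ for responses in a closed convex subset of a Hilbert space, such as univariate distributions under the Wasserstein metric. We ask how far this can be improved when the model is correctly specified. For bounded Hilbertian data, we derive the local asymptotic minimax bound and an estimator that attains it. In infinite dimensions the bound can be zero, even though every conditional covariance operator is injective. We then find the optimal rate in a factor model for the noise, with factor variances of order $j^{-a}$, $a>1$, and loadings that are polynomials in the predictor with independent Gaussian coefficients. For loadings of degree at least two, an explicit estimator converges at the rate $n^{-a/2}$ for almost every realization of the loadings, with no restriction on the regression coefficients. No estimator has a faster rate when the loadings are unknown. For degree at most one and scores with finite Fisher information, the rate remains $n^{-1/2}$. For $a>2$, the rate $n^{-a/2}$ and its lower bound also occur in the Wasserstein space.

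**Keywords:** Random objects; semiparametric efficiency; heteroscedasticity; control variates; functional responses.

## 1. Introduction

Regression with curves or distributions as responses has infinite-dimensional coefficients, yet these can often be estimated as quickly as a single real parameter. Petersen and Müller (2019) extended least squares to responses in a metric space by means of weighted Fréchet means. In a Hilbert space their global estimator is that of Faraway (1997), and they obtained a Gaussian limit at the rate $n^{-1/2}$. In Section 5.3 of the revised version of their paper, this rate is transferred to the Wasserstein space by projection.

Later work has taken the Euclidean rates as the benchmark. Schötz (2022) obtained them for nonparametric estimators under entropy conditions. Im, Jeon and Park (2026) showed that a commonly used entropy condition fails in the Wasserstein space, and Park and Gaynanova (2026) obtained the parametric rate for a class of multivariate distributions. Inference was developed by Petersen, Liu and Divani (2021) and Song et al. (2026). Over all laws of the data, $n^{-1/2}$ cannot be improved, since the problem contains the estimation of a real mean. This leaves open how much is lost at a given law, or on a given class of laws.

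For vector responses with uniformly nonsingular covariances, the loss is a constant factor. It can be recovered by adding instruments (Cragg, 1983), up to the bound of Chamberlain (1987). We show that for infinite-dimensional responses the loss can be any power of $n$.

The reason is geometric. Suppose two estimates of the same point have errors in two subspaces that meet only at zero. Their difference is observable, and it determines both errors. A correct regression model supplies many such differences, namely its lack-of-fit statistics. In infinite dimensions, an arbitrarily weak dependence of the noise on the predictor can provide enough separation.

Several of the ideas involved have precedents. Adjusting an estimator by statistics of mean zero is the covariance adjustment of Rao (1967). A growing number of control variates can beat the rate $n^{-1/2}$ in Monte Carlo integration (Oates, Girolami and Chopin, 2017; Portier and Segers, 2019), where the controls come from a known sampling density. Han and Phillips (2006) studied nonstandard rates under many moment conditions for a finite-dimensional parameter. Dense operator ranges with trivial intersection are classical (Fillmore and Williams, 1971), and a related singularity underlies near-perfect classification of functional data (Delaigle and Hall, 2012). In our setting the noise law is unknown and the coefficients are arbitrary elements of the Hilbert space. To our knowledge, matching upper and lower rates below $n^{-1/2}$ have not been established for this problem.

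Section 2 introduces the adjusted estimators. Section 3 gives the efficiency bound, and Section 4 contains the main results on rates. The Wasserstein space is treated in Section 5, including an explicit example with random transport maps. Proofs are collected in the Appendix.

## 2. Global Fréchet Regression in Convex Sets

### 2.1. Preliminaries

Let $H$ be a separable, infinite-dimensional Hilbert space with orthonormal basis $e_1,e_2,\ldots$, and write $y^N=(\langle y,e_j\rangle)_{j\le N}$. Let $\Omega\subset H$ be closed and convex, with metric projection $\Pi$. We observe $n$ independent copies of $(X,Y)\sim P$, where $X\in[-1,1]^p$ has mean $\mu$ and nonsingular covariance $\Sigma$, and $Y\in\Omega$ satisfies $E\|Y\|^2<\infty$.

With $s(z,x)=1+(z-\mu)^T\Sigma^{-1}(x-\mu)$, the global Fréchet regression function is
$$
m_\oplus(x)=\operatorname*{argmin}_{\omega\in\Omega}E\big[s(X,x)\|Y-\omega\|^2\big]=\Pi\, m(x),\qquad m(x)=E[s(X,x)Y].
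$$
The model is *correctly specified* if $m_\oplus(X)$ almost surely equals the conditional Fréchet mean, which here is $E(Y\mid X)$.

**Proposition 1.** *The model is correctly specified if and only if $E(Y\mid X)=m(X)$ almost surely.*

We assume correct specification throughout, and write $\varepsilon=Y-m(X)$ and $\Gamma(X)=E(\varepsilon\otimes\varepsilon\mid X)$.

### 2.2. Estimation

Let $P_n$ denote the sample average and $\hat s$ the sample version of $s$. The estimator of Petersen and Müller is $\Pi\hat m(x)$, where $\hat m(x)=P_n[\hat s(X,x)Y]$. The limit of $\sqrt n(\hat m(x)-m(x))$ is Gaussian, with mean squared norm $E\|s(X,x)\varepsilon\|^2$.

List the monomials of degree at least two in order of degree. Let $q_k$ be the residual of the $k$th monomial after least squares projection on the affine functions of $X$, and let $\hat q_k$ be its sample version. For a finite vector $\hat q$ of these residuals, the statistic $P_n[\hat q(X)\otimes Y^N]$ measures lack of fit. We consider estimators
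$$
\tilde m(x)=\hat m(x)-\hat A_x\,P_n[\hat q(X)\otimes Y^N],\tag{2.1}
$$
where $\hat A_x$ is an estimated linear map into $H$. Sample orthogonality gives the exact identity
$$
\tilde m(x)-m(x)=P_n\big[\hat s(X,x)\varepsilon-\hat A_x(\hat q(X)\otimes\varepsilon^N)\big].\tag{2.2}
$$
Since $\Pi$ is nonexpansive, every upper bound for $\|\tilde m(x)-m(x)\|$ also holds for $\|\Pi\tilde m(x)-m_\oplus(x)\|$.

## 3. The Efficiency Bound

Let $\mathcal P$ be the class of correctly specified laws with $\Omega=H$ and $Y$ bounded. For $P\in\mathcal P$, define the closed subspace
$$
\mathcal T=\{g\in L^2(P):\ E(g\mid X)=0,\ \ E(g\varepsilon\mid X)=h_g(X)\text{ for some affine }h_g:\mathbb R^p\to H\}.
$$
Its elements are the scores that preserve the model to first order. For an orthonormal basis $(g_i)$ of $\mathcal T$, set
$$
v(P,x)=\sum_i\|h_{g_i}(x)\|^2 .
$$

In this section we take $N=\lceil\log n\rceil$ and $\hat q=(\hat q_1,\ldots,\hat q_N)$ in (2.1). With $\hat\varepsilon=Y-\hat m(X)$, let $\hat A_x$ minimize
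$$
P_n\big\|\hat s(X,x)\hat\varepsilon-A(\hat q(X)\otimes\hat\varepsilon^N)\big\|^2+N^{-1}\|A\|_{\rm HS}^2 .\tag{3.1}
$$

**Theorem 1.** *Let $P\in\mathcal P$ and $x\in\mathbb R^p$.*

*A. The sequence $\sqrt n(\tilde m(x)-m(x))$ converges weakly to a centered Gaussian element with mean squared norm $v(P,x)$.*

*B. Let $\mathcal P_{n,c}$ consist of the laws in $\mathcal P$ within Hellinger distance $c/\sqrt n$ of $P$. Every estimator $\check m_n$ satisfies*
$$
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{P'\in\mathcal P_{n,c}}nE_{P'}\|\check m_n-m_{P'}(x)\|^2\ge v(P,x).
$$

*C. If $\Gamma(X)\succeq\Gamma_0\succeq0$ almost surely for a fixed operator $\Gamma_0$, then $v(P,x)\ge E[s^2(X,x)]\operatorname{tr}\Gamma_0$.*

This is an infinite-dimensional counterpart of Chamberlain's bound. By part C, $\hat m$ is efficient under homoscedasticity, and its rate cannot be improved when the conditional covariances share a nonzero component. In infinite dimensions, injective covariances that vary smoothly with $x$ need not share any component. We turn to this case next.

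## 4. Rates of Convergence under Factor Noise

Let $\mathrm{Pol}_D$ be the space of polynomials of degree at most $D$ on $\mathbb R^p$, and let $b=(b_1,\ldots,b_L)^T$ be any basis of it. Consider
$$
Y=m(X)+\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\,\varphi_j(X),\qquad \varphi_j(x)=\sum_{l=1}^Lb_l(x)\varphi_{jl},\tag{4.1}
$$
where $m:\mathbb R^p\to H$ is an arbitrary affine function. The assumptions are as follows.

- **(F0)** $X$ has a Lebesgue density on $[-1,1]^p$.
- **(F1)** The scores $\xi_j$ are i.i.d. and independent of $X$, with mean zero, variance one and a finite fourth moment. Moreover, $\lambda_j\asymp j^{-a}$ for some $a>1$.
- **(F2)** The loadings $\varphi_{jl}$ are i.i.d. centered Gaussian elements of $H$ with injective covariance operator $\Psi$. They are drawn once, independently of all predictors and scores, and are shared by all observations.

Given the loadings, the observations are i.i.d. and the global model is correct. Assumption (F2) says what is meant by a typical covariance structure. Gaussian loadings with decreasing scales are familiar from Bayesian factor analysis and covariance regression (Bhattacharya and Dunson, 2011; Fox and Dunson, 2015). The dependence on $x$ can be arbitrarily weak: for $p=1$, one may take $b(x)=(1,\delta x,\delta x^2)^T$ with any $\delta>0$.

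To define the estimator, fix an integer $K\ge D+3$ and split the sample into halves.

1. On the second half, compute $\hat s$, $\hat m$, $\hat q$ and the average in (2.1), using all monomials of degrees $2,\ldots,K$.
2. On the first half, regress $\hat s(X,x)Y$ by ordinary least squares on $\hat q(X)\otimes Y^N$ together with a basis of $\mathrm{Pol}_{K+1}$. Let $\hat A_x$ be the coefficient of the first block.

We write $\tilde m_N$ for the resulting estimator (2.1). It uses neither $a$, nor $\Psi$, nor the loadings.

**Theorem 2.** *Suppose (F0)–(F2) hold and $D\ge2$. There is $c>0$, depending only on $D$, $K$ and the laws of $X$ and $\xi_1$, with the following property. For almost every realization of the loadings, every $B>0$ and every sequence $N=N_n\to\infty$ with $N\le cn$,*
$$
\sup_{\|x\|\le B}\|\tilde m_N(x)-m(x)\|=O_p\big(n^{-1/2}N^{-(a-1)/2}\big),
$$
*uniformly over all affine $m$. For $N=\lfloor cn\rfloor$, the rate is $n^{-a/2}$.*

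Under the same assumptions, $\hat m$ has a nondegenerate limit at the rate $n^{-1/2}$. The error of $\tilde m_N$ does not depend on $m$, so the gain does not come from shrinkage toward special parameter values. The next result shows that both rates in Theorem 2 are sharp, and that the condition $D\ge2$ is needed.

**Theorem 3.** *Suppose (F0)–(F2) hold. Fix $x$ and an affine $m$, put $h=\Psi e_1$, and let $\check m_n$ be any sequence of estimators.*

*A. Suppose $\check m_n$ may use everything in (4.1) except the loadings and the regression function. If $\delta_n=o(n^{-a/2})$, there are nonrandom $t_n=o(n^{-a/2})$ such that, under the regression function $m_n=m+t_nh$,*
$$
\Pr\big(\|\check m_n-m_n(x)\|\le\delta_n\big)\to0.\tag{4.2}
$$
*The probability includes the loadings, so the conditional probability given the loadings tends to zero in probability.*

*B. Suppose the scores are Gaussian and $\check m_n$ uses only $(X_i,Y_i^N)_{i\le n}$ and the loadings. Then the conclusion of A holds with $n^{-1/2}N^{-(a-1)/2}$ in place of $n^{-a/2}$, even when the error is measured in the first coordinate only.*

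*C. Suppose $D\le1$, the law of $\xi_1$ has finite Fisher information for location, and $\delta_n=o(n^{-1/2})$. For almost every realization of the loadings, and even if these are known, (4.2) holds conditionally on the loadings for some affine $m_n\to m$.*

## 5. Application to the Wasserstein Space

Let $H=L^2[0,1]$, and let $\Omega$ be the set of quantile functions of distributions on a compact interval $\mathcal I$. The norm of $H$ then induces the Wasserstein metric $d_W$.

### 5.1. Factor Noise

The following condition allows (4.1) to generate distributions.

- **(W)** The scores are bounded, $a>2$, and the loadings are Gaussian elements of $C^1[0,1]$. For some $c_0>0$ and all $x\in[-1,1]^p$, the function $m(x)\in C^1[0,1]$ has derivative at least $c_0$, and its range lies in $\mathcal I$ at distance at least $c_0$ from the endpoints.

Let $\mathcal E$ be the event that
$$
\|\xi_1\|_\infty\sum_{j,l}\sqrt{\lambda_j}\,\|b_l\|_\infty\|\varphi_{jl}\|_{C^1}\le c_0/2,
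$$
where $\|b_l\|_\infty$ is the supremum over the cube. On $\mathcal E$, all responses are quantile functions in $\Omega$. By Markov's inequality, $\Pr(\mathcal E)$ is close to one when $\sum_j\sqrt{\lambda_j}$ is small.

**Corollary 1.** *Suppose (F0)–(F2) and (W) hold, $D\ge2$ and $\Pr(\mathcal E)>0$. For $N=\lfloor cn\rfloor$, every $B>0$ and almost every realization of the loadings in $\mathcal E$,*
$$
\sup_{\|x\|\le B}d_W\big(\Pi\tilde m_N(x),m_\oplus(x)\big)=O_p(n^{-a/2}).
$$
*For $x\in[-1,1]^p$, Theorem 3A holds conditionally on $\mathcal E$, and for large $n$ its alternatives have responses in $\Omega$.*

### 5.2. Transport Noise

A vanishing efficiency bound does not require random loadings. A common way to generate random distributions is to apply a random transport map to the conditional mean (Panaretos and Zemel, 2016). Maps of this kind appear in the simulations of Petersen and Müller (2019). Let $p=1$ and assume the following.

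- **(T0)** $X$ is not concentrated on two points. For $x\in[-1,1]$, the function $Q_x=\beta_0+x\beta_1$ is an increasing $C^\infty$ diffeomorphism from $[0,1]$ onto $\mathcal I$.
- **(T1)** $Y=T\circ Q_X$, where $T$ is a random increasing bijection of $\mathcal I$ with $E(T\mid X)=\mathrm{id}$. The map $T$ extends holomorphically to a fixed complex neighborhood of $\mathcal I$, on which it is bounded by a constant.

**Theorem 4.** *Suppose (T0) and (T1) hold, and $Q_1\circ Q_0^{-1}$ fails to be real analytic at some interior point of $\mathcal I$. Then $v(P,x)=0$ for every $x$. Hence the estimator of Section 3 satisfies $d_W(\Pi\tilde m(x),m_\oplus(x))=o_p(n^{-1/2})$.*

**Example 1.** Take $\mathcal I=[0,1]$, $X$ uniform on $[-1,1]$ and $Q_x(t)=t+x\psi(t)$. Here $\psi\ne0$ is smooth with compact support in $(0,1)$, and $|\psi'|<1$. With independent random signs $\xi_k$, independent of $X$, let
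$$
T(z)=z+\sum_{k\ge1}\xi_k\,\frac{e^{-k}}{4k}\sin(k\pi z).
$$
Every $\Gamma(x)$ is injective, and Theorem 4 applies however small $\psi$ is. For $\psi=0$ the model is homoscedastic, and $\hat m$ is efficient by Theorem 1C.

## 6. Discussion

For bounded Hilbertian responses, the rate of the global estimator can be improved at a law precisely when $v(P,x)=0$. Under (F0)–(F2) with $D\ge2$, the best rate is of order $\sqrt{\lambda_n}$, the standard deviation of the $n$th factor. The number of recorded coordinates then acts as a second sample size, until it reaches the order of $n$.

The gain depends on correct specification, since otherwise the lack-of-fit statistics are biased. It also requires that the noise have no component common to all predictor values. Independent measurement error of fixed size is such a component, and by Theorem 1C it restores the rate $n^{-1/2}$. We have not determined the exact rate in Theorem 4, and our arguments do not cover curved response spaces.

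## Appendix A. Proofs of Theoretical Results

Constants $C$ and $c$ may change from line to line.

### A.1. Proposition 1

If $E(Y\mid X)=m(X)$, then $m(X)\in\Omega$ by convexity, and so $m_\oplus(X)=m(X)$.

Conversely, let $r=E(Y\mid X)$ and suppose $r=\Pi m(X)$. Since $EY\in\Omega$, we have $\langle m(X)-r,\,EY-r\rangle\le0$. The residual $m(X)-r$ is orthogonal in $L^2$ to the affine function $EY-m(X)$. Taking expectations therefore gives $E\|m(X)-r\|^2\le0$. ∎

### A.2. Proofs of results in Section 3

*Proof of Theorem 1.* Put $U=s(X,x)\varepsilon$. Let $\mathcal S$ be the closed span in $L^2(P)$ of the variables $q_k(X)\langle\varepsilon,e_j\rangle$. Polynomials are dense in $L^2$ of the law of $X$, so the $q_k$ span a dense subspace of the orthogonal complement of the affine functions. Hence
$$
\mathcal T=\{g:\ E(g\mid X)=0,\ g\perp\mathcal S\}.
$$

Let $U^*$ be $U$ minus its coordinatewise projection on $\mathcal S$. The coordinates of $U^*$ lie in $\mathcal T$. For $g\in\mathcal T$,
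$$
h_g(x)=E[s(X,x)h_g(X)]=E(gU)=E(gU^*).
$$
Parseval's identity gives
$$
v(P,x)=E\|U^*\|^2=\inf_{N,A}E\|U-AV_N\|^2,\qquad V_N=(q_k(X))_{k\le N}\otimes\varepsilon^N.\tag{A.1}
$$

*A.* Let $A_N$ minimize $E\|U-AV_N\|^2+N^{-1}\|A\|_{\rm HS}^2$. The minimum tends to $E\|U^*\|^2$ by (A.1). By Pythagoras' theorem, $U-A_NV_N\to U^*$ in $L^2$.

The $q_k$ and $\varepsilon$ are uniformly bounded. By Chebyshev's inequality, $\hat s-s$, $\hat\varepsilon-\varepsilon$ and $\max_{k\le N}|\hat q_k-q_k|$ are $O_p(\sqrt{N/n})$, uniformly over the cube. Thus the second moments in (3.1) differ from their population versions by $O_p(N^Cn^{-1/2})$ in Hilbert–Schmidt norm. The regularized inverses have operator norm at most $N$. Consequently $\|A_N\|_{\rm HS}\le CN^C$ and $\|\hat A_x-A_N\|_{\rm HS}=O_p(N^Cn^{-1/2})$.

The functions $\hat s-s$ and $\hat q_k-q_k$ are affine in $X$, while $P_n\varepsilon$ and $P_n[X\otimes\varepsilon]$ are $O_p(n^{-1/2})$. Also $\|P_nV_N\|=O_p(Nn^{-1/2})$. So (2.2) yields
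$$
\tilde m(x)-m(x)=P_n(U-A_NV_N)+O_p(N^C/n)=P_nU^*+o_p(n^{-1/2}).
$$
The central limit theorem in $H$ proves A.

*B.* Fix orthonormal $g_1,\ldots,g_k\in\mathcal T$ and $R>0$ with $\|\varepsilon\|\le R$. We construct a submodel with these scores that satisfies the model exactly. For small $t\in\mathbb R^k$, set
$$
\gamma=\sum_it_ig_i,\qquad\gamma'=\gamma1_{\{|\gamma|\le1/4\}},\qquad\tilde\gamma=\gamma'-E(\gamma'\mid X),\qquad\Delta=E[(\gamma-\gamma')\varepsilon\mid X].
$$
Multiplying the conditional law of $Y$ by $1+\tilde\gamma\in[1/2,3/2]$ gives a probability law with mean $\bar y=m(X)+h_\gamma(X)-\Delta$.

Since $\Delta=h_\gamma(X)-E(\gamma'\varepsilon\mid X)$, the number $\pi=\|\Delta\|/R$ is at most $1/2$ for small $t$. Mix the tilted law, with weight $\pi$, with the point mass at $\bar y+R\Delta/\|\Delta\|$. The resulting law $P_t$ has conditional mean $m+h_\gamma$, and its responses are bounded uniformly in $t$.

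Dominated convergence gives $\|\tilde\gamma-\gamma\|_{L^2}=o(|t|)$ and
$$
E\pi\le E|\gamma-\gamma'|\le4E\big[\gamma^21_{\{|\gamma|>1/4\}}\big]=o(|t|^2).
$$
The variables $\tilde\gamma^2/|t|^2$ are uniformly integrable as $t\to0$, and $\tilde\gamma\to0$ boundedly in probability. Hence $\|\sqrt{1+\tilde\gamma}-1-\gamma/2\|_{L^2}=o(|t|)$. The mixing step changes the law by $o(|t|)$ in Hellinger distance. Thus $(P_t)$ is differentiable in quadratic mean at zero, with identity information.

In such a family, the local asymptotic minimax squared risk for an affine function of $t$ is at least the squared Hilbert–Schmidt norm of its linear part (van der Vaart and Wellner, 1996, Theorem 3.11.5). Here that quantity is $\sum_{i\le k}\|h_{g_i}(x)\|^2$. Letting the $g_i$ exhaust a basis proves B.

*C.* Write $AV_N=A(X)\varepsilon$, where $A(X)=\sum_kq_k(X)A_k$ for operators $A_k$ of finite rank. With $s=s(X,x)$, we have $E[sA(X)]=0$. Therefore
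$$
E\|U-AV_N\|^2\ge E\big\|(sI-A(X))\Gamma_0^{1/2}\big\|_{\rm HS}^2\ge E(s^2)\operatorname{tr}\Gamma_0 .
$$
Now apply (A.1). ∎

### A.3. Proofs of results in Section 4

We use two published facts.

**(O)** (Oliveira, 2016, Theorem 1.1.) For each $\kappa$ there is $c(\kappa)>0$ with the following property. Let $W_1,\ldots,W_k$ be i.i.d. in dimension at most $c(\kappa)k$, with $E(u^TW_1)^4\le\kappa[E(u^TW_1)^2]^2<\infty$ for all $u$. Then $k^{-1}\sum_iW_iW_i^T\succeq\frac12E(W_1W_1^T)$ with probability at least $1-2e^{-c(\kappa)k}$.

**(G)** (Davidson and Szarek, 2001, Theorem II.13.) The least singular value of an $N\times k$ standard Gaussian matrix, $k\le N$, is at least $\sqrt N-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

Here $q$ and $\hat q$ contain the residuals of all monomials of degrees $2,\ldots,K$. We fix $x$ and abbreviate $\hat s(\cdot,x)$ to $\hat s$. The first lemma is where $D\ge2$ is essential.

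**Lemma 1.** *Suppose (F0) holds and $D\ge2$. For all $(\hat s,\hat q)$ in a fixed neighborhood $\mathcal N$ of $(s,q)$, there are uniformly bounded $L\times L$ matrices $M_k$ such that $M(z)=\sum_k\hat q_k(z)M_k$ satisfies*
$$
M(z)b(z)=\hat s(z)b(z)\qquad\text{for all }z.
$$

*Proof.* We claim that the map $(f_k)\mapsto\sum_kf_kq_k$, with $f_k\in\mathrm{Pol}_D$, is onto $\mathrm{Pol}_{K+D}$. Let $\ell$ be a linear functional that vanishes on its image.

For $f\in\mathrm{Pol}_D$, the functional $u\mapsto\ell(fu)$ on $\mathrm{Pol}_K$ vanishes on the orthogonal complement of $\mathrm{Pol}_1$. Hence there is $\alpha_f\in\mathrm{Pol}_1$ with
$$
\ell(fu)=E[\alpha_f(X)u(X)],\qquad u\in\mathrm{Pol}_K .
$$
Take $f=z_1^2$ and $u\in\mathrm{Pol}_3$. Since $fu\in\mathrm{Pol}_K$, we obtain $E[\alpha_fu]=\ell(fu)=E[\alpha_1fu]$. The choice $u=\alpha_f-\alpha_1f$ and (F0) show that $\alpha_f=z_1^2\alpha_1$. Comparing degrees gives $\alpha_1=0$, so $\ell$ vanishes on $\mathrm{Pol}_K$.

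For any $f\in\mathrm{Pol}_D$, it follows that $E\alpha_f^2=\ell(f\alpha_f)=0$. Thus $\ell$ vanishes on all products $fu$, and these span $\mathrm{Pol}_{K+D}$. This proves the claim.

Linear maps close to a surjection between finite-dimensional spaces have uniformly bounded right inverses. Apply these to $\hat sb_1,\ldots,\hat sb_L$. ∎

For fixed loadings and fixed $(\hat s,\hat q)$, put $U=\hat s(X)\varepsilon$, $V=\hat q(X)\otimes\varepsilon^N$ and
$$
\tau_N=\min_AE\|U-AV\|^2 .
$$

**Lemma 2.** *Under the assumptions of Theorem 2, $\sup_{\mathcal N}\tau_N=O(N^{1-a})$ for almost every realization of the loadings.*

*Proof.* Let $\Psi_N$ be the covariance matrix of $\varphi_{11}^N$, which is nonsingular. The vectors $g_{jl}=\Psi_N^{-1/2}\varphi_{jl}^N$ are independent standard Gaussian vectors. Put $J=\lfloor N/(4L)\rfloor$. Let $\Phi:\mathbb R^{JL}\to H$ and $G\in\mathbb R^{N\times JL}$ have columns $\varphi_{jl}$ and $g_{jl}$, respectively, for $j\le J$.

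With $\eta=(\sqrt{\lambda_j}\xi_jb(X))_{j\le J}$, write
$$
\varepsilon=\Phi\eta+\varepsilon_>,\qquad\Psi_N^{-1/2}\varepsilon^N=G\eta+\zeta,\qquad\zeta=\sum_{j>J}\sqrt{\lambda_j}\xi_j\sum_lb_l(X)g_{jl}.
$$
Let $G^+=(G^TG)^{-1}G^T$. The predictor
$$
\Phi\,(I_J\otimes M(X))\,G^+\Psi_N^{-1/2}\varepsilon^N
$$
has the form $AV$, with $A$ not depending on $X$. Lemma 1 gives $(I_J\otimes M(X))\eta=\hat s(X)\eta$. The first $J$ factors therefore cancel, and
$$
U-AV=\hat s(X)\varepsilon_>-\Phi(I_J\otimes M(X))G^+\zeta .
$$

Let $E_1,\ldots,E_{L^2}$ be the $L\times L$ matrix units, and set $B_r=\Phi(I_J\otimes E_r)G^+$. Taking expectations over $X$ and the scores,
$$
\sup_{\mathcal N}\tau_N\le C\sum_{j>J}\lambda_j\chi_j,\qquad\chi_j=\sum_l\Big(\|\varphi_{jl}\|^2+\sum_r\|B_rg_{jl}\|^2\Big).\tag{A.2}
$$

Now let the loadings be random. By Chebyshev's inequality and (G), outside an event of probability $O(1/N)$ we have $\|\Phi\|_{\rm HS}^2\le CN$ and $\|G^+\|_{\rm op}\le4/\sqrt N$. In that case $\|B_r\|_{\rm HS}\le C$. Given such values of the first $J$ loadings, the $\chi_j$ with $j>J$ are i.i.d. with bounded second moments. A second application of Chebyshev's inequality gives
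$$
\Pr\Big(\sum_{j>J}\lambda_j\chi_j>C\sum_{j>J}\lambda_j\Big)\le\frac CN+\frac{C\sum_{j>J}\lambda_j^2}{(\sum_{j>J}\lambda_j)^2}=O(1/N).
$$
The Borel–Cantelli lemma and (A.2) prove the assertion along powers of two. It extends to all $N$ because $\tau_N$ is nonincreasing. ∎

*Proof of Theorem 2.* Fix loadings for which Lemma 2 holds, $\sum_{j,l}\lambda_j\|\varphi_{jl}\|^2<\infty$, and $\operatorname{Var}(\varepsilon^N\mid X)$ is almost surely nonsingular for all $N$. By Fubini's theorem, almost all loadings qualify. Condition on the predictors in the second half of the sample. With probability tending to one, $(\hat s,\hat q)\in\mathcal N$.

*Step 1: moments.* Consider a Hilbert-valued variable $F=f_0(X)+\sum_j\xi_jf_j(X)$, where the $f_j$ are polynomials of degree at most $K+D$. By (F0) and the equivalence of norms on $\mathrm{Pol}_{2K+2D}$, we have $\sup_z\|f_j(z)\|^2\le CE\|f_j(X)\|^2$ on the cube. Expanding the fourth power gives $E(\|F\|^4\mid X)\le C(\sum_j\|f_j(X)\|^2)^2$. Hence
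$$
\sup_zE(\|F\|^2\mid X=z)\le\kappa E\|F\|^2,\qquad E\|F\|^4\le\kappa(E\|F\|^2)^2,\tag{A.3}
$$
where $\kappa$ depends only on $D$, $K$ and the laws of $X$ and $\xi_1$.

*Step 2: the first half.* Replacing $Y$ by $\varepsilon$ changes the response and the first block of regressors by polynomials of degree at most $K+1$. These polynomials are among the regressors. So $\hat A_x$ is unchanged whenever the design has full rank, and it does not depend on $m$.

Let $W$ consist of $V$ and a basis of $\mathrm{Pol}_{K+1}$ evaluated at $X$. The two blocks are orthogonal in $L^2$, and each has a nonsingular second moment matrix. Standardize them so that $E(WW^T)=I$. The population regression of $U$ on $W$ is $A_NV$, where $A_N$ attains $\tau_N$. Its residual $R$ satisfies $E(R\otimes W)=0$ and $E\|R\|^2=\tau_N$.

Let $P_n'$ denote the average over the first half, and note that $\dim W\le CN$. If $c$ is small, then (A.3) and (O) give $P_n'(WW^T)\succeq I/2$ with probability tending to one. On this event, the error $\Theta$ of the fitted coefficient satisfies $\|\Theta\|_{\rm HS}\le2\|P_n'(R\otimes W)\|_{\rm HS}$. By the Cauchy–Schwarz inequality and (A.3),
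$$
E\|P_n'(R\otimes W)\|_{\rm HS}^2\le\frac CnE\big(\|R\|^2\|W\|^2\big)\le\frac{C\tau_N\dim W}{n}\le C\tau_N .
$$
By Lemma 2, the prediction error for a new observation satisfies
$$
\rho:=E_{\rm new}\|U-\hat A_xV\|^2\le\tau_N+\|\Theta\|_{\rm HS}^2=O_p(N^{1-a}).
$$

*Step 3: the second half.* Condition also on the first half. The summands in (2.2) are then independent and centered. By the first inequality in (A.3), each has second moment at most $\kappa\rho$. The conditional mean squared error is thus at most $C\rho/n$, which proves the rate at $x$.

Finally, $\tilde m_N-m$ is affine in $x$. The rate at $p+1$ affinely independent points therefore gives the uniform statement. ∎

*Proof of Theorem 3.* All three parts use the same reduction. Let $\mathbb P_t$ be the law of the available information under the regression function $m+th$. Suppose that $\|\mathbb P_{t_n}-\mathbb P_0\|_{\rm TV}\to0$ whenever $t_n=o(r_n)$, and let $0<\delta_n=o(r_n)$.

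Put $\sigma^2=\langle h,e_1\rangle>0$. Choose $k_n\to\infty$ with $k_n\delta_n=o(r_n)$, and consider $t=3i\delta_n/\sigma^2$ for $1\le i\le k_n$. The events
$$
\{|\langle\check m_n-m(x)-th,\,e_1\rangle|\le\delta_n\}
$$
are disjoint, so one of them has $\mathbb P_0$-probability at most $1/k_n$. Under its own $\mathbb P_t$, its probability tends to zero. It remains to verify the total variation condition in each case.

*A.* We may reveal all predictors and scores to the statistician. Given these, with the loadings integrated out, $(\varepsilon_1,\ldots,\varepsilon_n)$ is Gaussian with covariance $S\otimes\Psi$, where
$$
w^TSw=\sum_j\lambda_j\Big\|\sum_iw_i\xi_{ij}b(X_i)\Big\|^2 .
$$
The constant function 1 is a linear combination of the $b_l$, so
$$
w^TSw\ge c\sum_j\lambda_j\Big(\sum_iw_i\xi_{ij}\Big)^2 .
$$
Apply (O) to the isotropic vectors $(\xi_{ij})_{i\le n}$, for $j\le J=\lceil Cn\rceil$. With probability tending to one, $S\succeq cJ^{-a}J\,I\succeq cn^{1-a}I$.

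On this event, the Cameron–Martin formula shows that the conditional Kullback–Leibler divergence between $\mathbb P_t$ and $\mathbb P_0$ is
$$
\tfrac12t^2\sigma^2\,\mathbf 1^TS^{-1}\mathbf 1\le Ct^2n^{a}.
$$
Pinsker's inequality gives the condition with $r_n=n^{-a/2}$.

*B.* Given the loadings and $X=z$, the vector $\varepsilon^N$ is Gaussian with covariance $\Gamma_N(z)=\sum_j\lambda_j\varphi_j(z)^N(\varphi_j(z)^N)^T$. The norm $\|b(z)\|$ is bounded below. Keeping the first $2N+2$ terms therefore gives $\Gamma_N(z)\succeq cN^{-a}\mathcal W$, where $\mathcal W$ is Wishart with $2N+2$ degrees of freedom and scale $\Psi_N$.

We have $E\mathcal W^{-1}=\Psi_N^{-1}/(N+1)$ and $h^N=\Psi_Ne_1^N$. The divergence between the joint laws of the loadings and the data is thus
$$
\tfrac12nt^2E\big[(h^N)^T\Gamma_N(X)^{-1}h^N\big]\le Cnt^2N^{a-1}.
$$
This gives the condition with $r_n=n^{-1/2}N^{-(a-1)/2}$.

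*C.* Fix loadings with $\varphi_1(x)\ne0$, which holds almost surely. Since $D\le1$, the function $m+t\sqrt{\lambda_1}\varphi_1(\cdot)$ is affine. Using it in (4.1) amounts to shifting $\xi_1$ by $t$. By finite Fisher information, the squared Hellinger distance between the laws of the two samples is $O(nt^2)$. The reduction applies with $r_n=n^{-1/2}$, measuring the error along $\varphi_1(x)$. ∎

### A.4. Proofs of results in Section 5

*Proof of Corollary 1.* The upper bound follows from Theorem 2 and the nonexpansiveness of $\Pi$.

For the lower bound, $h=E[\langle\varphi_{11},e_1\rangle\varphi_{11}]$ belongs to $C^1[0,1]$. On $\mathcal E$, the responses generated by $m+th$ therefore lie in $\Omega$ for all small $t$, and the target at $x\in[-1,1]^p$ is $m(x)+th$. Extend a given estimator arbitrarily to samples outside $\Omega^n$ and apply Theorem 3A. Conditioning on $\mathcal E$ multiplies the probability in (4.2) by at most $1/\Pr(\mathcal E)$. ∎

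*Proof of Theorem 4.* Let $g\in\mathcal T$, and define
$$
f_x(z)=E\big[g\,(T(z)-z)\mid X=x\big].
$$
For almost every $x$, this function is holomorphic near $\mathcal I$, vanishes at both endpoints of $\mathcal I$, and satisfies $f_x\circ Q_x=h_g(x)$. Choose three distinct such values $x_1,x_2,x_3$, and nonzero numbers $c_i$ with $\sum_ic_i=\sum_ic_ix_i=0$.

Put $\psi=Q_1\circ Q_0^{-1}-\mathrm{id}$, so that $Q_x\circ Q_0^{-1}(u)=u+x\psi(u)$. The function
$$
F(u,w)=\sum_{i=1}^3c_if_{x_i}(u+x_iw)
$$
is real analytic on the open convex set where all $u+x_iw$ are interior to $\mathcal I$. Since $h_g$ is affine, $F$ vanishes on the graph of $\psi$.

Suppose $F\not\equiv0$, and fix an interior point $u_0$. By the Newton–Puiseux theorem, on each side of $u_0$ the continuous function $\psi$ agrees locally with a convergent series in fractional powers of $|u-u_0|$. Since $\psi$ is $C^\infty$, only integer powers occur, and both series equal its Taylor series. Thus $\psi$ is analytic at every interior point, contrary to the assumption.

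Hence $F\equiv0$. Applying $(x_2\partial_u-\partial_w)(x_3\partial_u-\partial_w)$ gives
$$
c_1(x_2-x_1)(x_3-x_1)f_{x_1}''=0 .
$$
So $f_{x_1}$ is affine and vanishes at both endpoints, which forces $f_{x_1}=0$. Likewise $f_{x_2}=0$. The affine function $h_g$ vanishes at two points and is therefore zero. This proves $v(P,x)=0$, and Theorem 1A gives the last assertion. ∎
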